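\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Noise}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\textbf{Relaxing Unconfoundedness with General Treatments:\\ When Marginal and Joint Sensitivity Models Agree}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relaxation of unconfoundedness can be imposed on each potential outcome separately or on all of them jointly. We determine when the two versions allow the same marginal distributions of potential outcomes given treatment, for discrete and continuous treatments. Among relaxations closed under post-processing and limits, this happens exactly for \emph{noise models}, in which a known lottery generates treatment from a latent index with a known distribution. Among pointwise convex restrictions on the latent propensity score, this leaves $c$-dependence for two treatments and simplices for finitely many. Adding location invariance forces additive noise, which must be Gaussian if the treatment is normal. Under latent overlap and consistency conditions, we give closed form sharp bounds for noise models, attained at all treatment values by one confounder. In the Gaussian model with jointly normal data, the sharp bound on the marginal effect is the worst case partial $R^2$ bound of Cinelli and Hazlett (2020).
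\end{abstract}

\section{Introduction}

Sensitivity analyses replace unconfoundedness with a limit on how strongly treatment depends on unobservables. Any such limit can be imposed in two ways. The \emph{marginal} version applies it to one potential outcome at a time. The \emph{joint} version applies it to all of them together, as is required if one unmeasured confounder of limited strength is to explain the bias. Marginal versions are easier to analyze, but their worst cases may call for a different confounder at each treatment value. Masten, Poirier, and Ren (2025), henceforth MPR, show that this difficulty disappears for a binary treatment under the relaxations they call $c$-dependence. Both versions give the same sharp bounds on parameters that are monotonic in the two marginal distributions. Which relaxations behave this way, and what are they when treatment is not binary? The answer determines when bounds can always be computed one treatment at a time. It also gives a criterion for choosing among the many ways to extend a sensitivity model to multivalued or continuous treatments.

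We make two contributions. The first is a characterization, among all relaxations that are closed under post-processing and limits. The two versions allow the same marginal distributions given treatment if and only if the relaxation is a \emph{noise model}: treatment is drawn by a known lottery from a latent index, which has a known distribution but may depend on the potential outcomes in any way. If the relaxation restricts the latent propensity score pointwise, or if agreement must also hold when the potential outcomes share a component, then the index must be boundedly complete. These requirements leave few options. With two treatments they leave only $c$-dependence, and with finitely many they leave only simplices. The usual multivalued and continuous marginal sensitivity models are excluded. A location invariant pointwise restriction, if it gives agreement for all treatment distributions that it allows, must say that $X=V+\varepsilon$ with a fixed distribution for the exogenous noise $\varepsilon$. If it allows a normal treatment, then $\varepsilon$ is normal.

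The second contribution is an identification analysis of noise models, under latent overlap and consistency conditions. We obtain closed form sharp bounds on dose-response functions, quantile effects, effects on the treated, and welfare. We also reduce the distribution of treatment effects, under the joint version, to a linear program. In the Gaussian model the only sensitivity parameter is the share $r^2$ of treatment variance, measured in normal scores, that may be confounded. For jointly normal data, the sharp bound on the marginal effect equals the linear regression bound of Cinelli and Hazlett (2020) with an unrestricted outcome $R^2$. Thus the same requirement leads to bounds on propensity scores when treatment is binary and to a bound on a partial $R^2$ when it is normal.

Section \ref{sec:setup} lists the parameters and section \ref{sec:relax} defines the relaxations. Section \ref{sec:general} gives the characterization and the general bounds. Section \ref{sec:analytic} evaluates the bounds, and section \ref{sec:conclusion} concludes. Proofs are in the appendix.

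\subsection*{Related Literature}

For a binary treatment, Dorn and Guo (2023) proved that the bounds on the two mean potential outcomes are simultaneously attainable in the marginal sensitivity model (MSM) of Tan (2006). MPR extended this to entire distributions and to a class containing the model of Masten and Poirier (2018). Yadlowsky et al.\ (2022) point out that subtracting separate bounds need not be sharp in Rosenbaum's model. Olivas-Martinez and Tchetgen Tchetgen (2026) and Qi and Xiong (2026) find gaps between marginal and joint restrictions in instrumental variable models. These papers each study particular relaxations.

Versions of the MSM for general treatments appear in Bonvini et al.\ (2022), Jesson et al.\ (2022), and Frauen, Melnychuk, and Feuerriegel (2023). The last paper derives sharp bounds for a given intervention. Dorn and Yap (2026) note that, with more than two treatments, selection restrictions can have content that separate reweighting bounds miss. D'Amour (2019) and Zheng, D'Amour, and Franks (2021) study models with a known joint distribution of treatment and confounder, where the copula linking the confounder to the outcome is unidentified. Theorem \ref{thm:bounds} below optimizes over that copula. Eckles et al.\ (2025) use known noise in a running variable as a source of randomization. Chernozhukov et al.\ (2022) extend partial $R^2$ bounds to nonparametric functionals, including average derivatives, using second moments.

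Our tools are classical. We use the comparison of experiments (Blackwell 1953; Cartier, Fell, and Meyer 1964) and the link between extremality and completeness (Douglas 1964; Torgersen 1977). For pointwise restrictions, the simplex condition is a statistical form of the uniqueness theorem of Choquet and Meyer (1963). Pl\'avala (2016) proves its counterpart for compatibility of physical measurements, and Bluhm, Jen\v{c}ov\'a, and Nechita (2022) quantify incompatibility through Banach space geometry. Proposition \ref{prop:gap} borrows the latter idea. To our knowledge, the characterization over all relaxations, its consequences under invariance, and the classification in Theorem \ref{thm:threshold} are new.

\subsubsection*{Notation}

$F_{A\mid B}$ and $Q_{A\mid B}$ are a conditional cdf and its left-inverse. $\Phi$ is the standard normal cdf, $Z$ is a standard normal variable, $\delta_x$ is a point mass, and $*$ is convolution. Latent variables take values in standard Borel spaces.

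\section{Setup and Target Parameters}\label{sec:setup}

The treatment $X$ has distribution $p$ on a Borel set $\X\subseteq\R^d$ with at least two points. The potential outcomes $(Y_x)_{x\in\X}$ are real valued. We know the distribution of $(Y,X)$, where $Y=Y_X$. Everything is conditional on a value of the observed covariates, which we suppress. In particular, $p$ is the propensity score, and the relaxation may vary with the covariates.

Let $G_x$ be the joint distribution of $(X,Y_x)$. Most parameters of interest depend only on the family $(G_x)_{x\in\X}$, and not on the copula of the potential outcomes. Often each $Y_x$ matters only in one \emph{target population}. We describe it by a distribution $\nu_x$ over received treatments, measurable in $x$, and write
\[
F_x(y):=\int F_{Y_x\mid X}(y\mid x')\,d\nu_x(x').
\]

\begin{example}[Dose-Response Functions]\label{ex:dose}
If $\nu_x=p$, then $F_x$ is the cdf of $Y_x$. Its mean and quantiles give the average and quantile dose-response functions. Their differences across $x$ are average and quantile treatment effects.
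\end{example}

\begin{example}[Effects on the Treated]\label{ex:att}
If $\nu_x=\delta_{x'}$, we obtain the same parameters for the units who received $x'$.
\end{example}

\begin{example}[Welfare]\label{ex:welfare}
A policy draws a new treatment $\tilde X$ by a lottery that may depend on $X$. Let $\nu_x$ be the distribution of $X$ given $\tilde X=x$. Average welfare is $\E[\int y\,dF_{\tilde X}(y)]$.
\end{example}

\begin{example}[Marginal Effects]\label{ex:slope}
For a scalar continuous treatment, the average effect of a small increase in dose for units at dose $x$ is
\[
\beta(x):=\frac{d}{dt}\E[Y_t\mid X=x]\Big|_{t=x}.
\]
\end{example}

\begin{example}[Distribution of Treatment Effects]\label{ex:dte}
The parameter $\P(Y_x-Y_{x'}\le z)$, unlike the previous ones, depends on the copula.
\end{example}

\section{Relaxing Unconfoundedness}\label{sec:relax}

The \emph{latent propensity score} of a variable $U$ is the random distribution $e_U:=\P(X\in\cdot\mid U)$. We view it as an element of $\Delta$, the set of distributions on the closure of $\X$ in $[-\infty,\infty]^d$. This set is convex, and it is compact and metrizable under weak convergence. Let $\pi_U$ be the distribution of $e_U$. It belongs to the compact set $\Pi$ of distributions on $\Delta$ with mean $p$. Independence of $U$ and $X$ means that $\pi_U=\delta_p$.

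\begin{definition}[Relaxation]\label{def:relax}
A \emph{relaxation} is a nonempty, weakly closed set $\Rel\subseteq\Pi$ that is closed under post-processing: if $\pi_U\in\Rel$ and $U'\indep X\mid U$, then $\pi_{U'}\in\Rel$.
\end{definition}

The last condition says that a noisy function of an allowed confounder is also allowed. The definition covers $c$-dependence, Rosenbaum's model, and upper bounds on the expectation of a convex, lower semicontinuous divergence between $e_U$ and $p$.

\begin{definition}[Marginal and Joint Versions]\label{def:versions}
The \emph{marginal version} of $\Rel$ requires $\pi_{Y_x}\in\Rel$ for every $x$. The \emph{joint version} requires $\pi_{(Y_x)_{x\in J}}\in\Rel$ for every finite $J\subseteq\X$. The versions \emph{agree} if every family $(G_x)$ satisfying the marginal version is generated by some process $(X,(Y_x)_{x\in\X})$ satisfying the joint version.
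\end{definition}

The joint version always implies the marginal version. When $\X$ is finite, $(G_x)$ determines the distribution of the data. Agreement then means that both versions give the same identified set for $(G_x)$, whatever the observed outcome distributions. Under the marginal version this set is a Cartesian product across $x$, so worst cases for different treatments can be combined freely.

Potential outcomes can also have a component $B$ that treatment does not affect. Examples are a baseline outcome in a panel and a covariate that the relaxation averages over. We say that the versions \emph{agree with shared components} if Definition \ref{def:versions} holds with each $Y_x$ replaced by $(B,Y_x)$. Here the $G_x$ are any distributions of $(X,B,Y_x)$ with a common marginal for $(X,B)$.

\subsection{Range Restrictions}

MPR require the latent propensity score to lie in an interval. The direct generalization is as follows.

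\begin{definition}[Range Restriction]
Let $C$ be a weakly closed convex set of distributions on $\X$ with $p\in C$. The corresponding \emph{range restriction} is $\Rel_C:=\{\pi\in\Pi:\pi(C)=1\}$.
\end{definition}

This is a relaxation, because post-processing replaces $e_U$ by a conditional expectation of it. With two treatments it is $c$-dependence, where we allow the endpoints $0$ and $1$. With $K$ treatments, the MSM bounds the odds ratio of each treatment against the rest by $\Lambda$:
\begin{equation}\label{eq:msm}
C=\{e:\psi(p_x)\le e_x\le 1-\psi(1-p_x)\text{ for all }x\},\qquad \psi(t):=\frac{t}{t+\Lambda(1-t)}.
\end{equation}
The continuous MSM takes $C=\{e:\Lambda^{-1}p\le e\le\Lambda p\}$.

Agreement can fail even for simple parameters. In \eqref{eq:msm}, let $K=3$, let $p$ be uniform, and let $\Lambda=2$, so that $e_x\in[1/5,1/2]$. Let outcomes be binary, with $\P(Y=1\mid X=x)=1/3$ for all $x$. The marginal version allows $\E[Y_x]=5/9$ for all three treatments. Under the joint version, let $N=\sum_xY_x$. Given the potential outcomes, $Y=1$ has probability at least $0$, $1/5$, $1/2$, and $1$ when $N=0,1,2,3$. Each value is at least $0.3N-0.1$. Hence $\E[N]\le13/9$, and the welfare of uniform assignment is at most $13/27<5/9$.

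\subsection{Noise Models}

Write $\pi\preceq\pi'$ if $\int f\,d\pi\le\int f\,d\pi'$ for all continuous convex $f$ on $\Delta$. This is a closed partial order. It is antisymmetric because differences of continuous convex functions are dense in the continuous functions. The next lemma is a form of Blackwell's theorem.

\begin{lemma}\label{lem:blackwell}
Fix distributions for $(X,U)$ and $(X,V)$. Then $\pi_U\preceq\pi_V$ if and only if they extend to a distribution of $(X,U,V)$ with $U\indep X\mid V$.
\end{lemma}

\begin{definition}[Noise Model]
Given a distribution for $(X,V)$, the \emph{noise model} with index $V$ is $\Noise(V):=\{\pi\in\Pi:\pi\preceq\pi_V\}$. A noise model is \emph{complete} if its index can be chosen so that, for bounded $h$, $\E[h(V)\mid X]=0$ almost surely implies $h(V)=0$ almost surely.
\end{definition}

By Lemma \ref{lem:blackwell}, a noise model is a relaxation. We can think of $V$ as a unit's intended treatment. It may depend arbitrarily on the potential outcomes, but the step from $V$ to $X$ is exogenous. For example, $c$-dependence with bounds $[\underline c,\overline c]$ has a two-valued index, with treatment probabilities $\underline c$ and $\overline c$.

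\section{General Identification Results}\label{sec:general}

\subsection{When the Two Versions Agree}

Our main result requires nothing beyond Definition \ref{def:relax}.

\begin{theorem}\label{thm:main}
Let $\Rel$ be a relaxation.
\begin{enumerate}
\item Its versions agree if and only if $\Rel$ is a noise model.
\item Its versions agree with shared components if and only if $\Rel$ is a complete noise model.
\item If $\Rel$ is a range restriction, its versions agree if and only if it is a complete noise model.
\end{enumerate}
\end{theorem}

The necessity proofs use only two distinct potential outcomes, one on each cell of an arbitrary partition of $\X$ into two sets. So disagreement with a continuous treatment is not caused by null sets of doses. The sufficiency proofs construct a single confounder for all treatment values.

Completeness is restrictive enough that we can list the solutions.

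\begin{theorem}\label{thm:forms}\hfill
\begin{enumerate}
\item \emph{Finitely many treatments.} Let $\X$ be finite. The complete noise models are the range restrictions $\Rel_C$ in which $C$ is a simplex, that is, the convex hull of affinely independent points. If $p$ is in the relative interior of a closed convex set $C$, the versions of $\Rel_C$ agree if and only if $C$ is a simplex. In particular, they disagree for \eqref{eq:msm} whenever $K\ge3$, $\Lambda>1$, and all $p_x>0$.
\item \emph{Invariance to relabeling.} Let $p$ be uniform on $\X=[0,1]$. Suppose $\Rel$ is unchanged when treatments are relabeled by any Borel bijection that preserves $p$. Then $\Rel$ is a complete noise model if and only if it is the range restriction $e\ge\alpha p$ for some $\alpha\in[0,1]$. In particular, the versions of the continuous MSM disagree for every $\Lambda>1$.
\item \emph{Invariance to location.} Let $\X=\R^d$, and let $C$ be a nonempty, weakly closed, convex, translation invariant set of distributions. The versions of $\Rel_C$ agree for every $p\in C$ if and only if
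\[
C=\{\rho*\mu:\rho\text{ is a distribution on }\R^d\}
\]
for some distribution $\mu$ whose characteristic function does not vanish identically on any open ball. In that case, if $d=1$ and $C$ contains $N(0,1)$, we can take $\mu=N(0,1-r^2)$ for some $r\in[0,1]$.
\end{enumerate}
\end{theorem}

With two treatments every closed convex set is a simplex. This explains MPR's finding and provides a converse: $c$-dependence is the only relaxation whose versions agree with shared components. With more treatments, lower bounds on all the probabilities define a simplex, but two-sided bounds typically do not.

Part 2 covers relaxations that ignore the ordering and spacing of doses. The solutions with $\alpha<1$ allow latent propensity scores with atoms. Hence unconfoundedness is the only solution in which latent propensity scores always have densities. Part 3 shows what becomes possible when the spacing of doses is used. Its hypotheses do not mention an additive structure or a noise distribution. Both are implied by agreement.

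Disagreement concerns the whole family $(G_x)$, so the bounds on a particular parameter may still coincide. The next result shows that the gap between the two sets of families can be large.

\begin{proposition}\label{prop:gap}
Let $\X$ be finite and let $C=p+D\subseteq\Delta$, where $D=-D$ is compact and convex with dimension $m\ge1$. Suppose every family satisfying the marginal version of $\Rel_C$ is generated by the joint version of the range restriction $(p+tD)\cap\Delta$, where $t>0$. Then $t\ge\frac23\sqrt m$.
\end{proposition}

For example, consider the restriction $|e_x-p_x|\le c$ for all $x$, with $0<c\le\min_xp_x$. To reproduce all that its marginal version allows, a single confounder needs a bound of at least $\frac23c\sqrt{K-1}$.

\subsection{Bounds on Marginal Distributions and Monotonic Parameters}

Now fix a noise model, complete or not, and let $\rho$ be the distribution of $V$.

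\begin{assumption}[Latent Overlap]\label{as:overlap}
$(V,X)$ has a strictly positive density $k(v,x)$ with respect to $\rho\otimes p$. The map $x\mapsto k(\cdot,x)$ is continuous into $L^1(\rho)$, and $p$ has full support in $\X$.
\end{assumption}

Let $P_x(dv):=k(v,x)\rho(dv)$ be the distribution of $V$ given $X=x$. Under either version, Lemma \ref{lem:blackwell} gives
\begin{equation}\label{eq:version}
F_{Y_x\mid X}(y\mid x')=\int\P(Y_x\le y\mid V=v)\,dP_{x'}(v).
\end{equation}
The right side is the unique choice of this conditional probability that is continuous in $x'$, and we always use it. We also fix a Borel choice of the observed conditional cdf $F_{Y\mid X}$.

\begin{assumption}[Consistency]\label{as:cons}
$F_{Y_x\mid X}(\cdot\mid x)=F_{Y\mid X}(\cdot\mid x)$ for all $x\in\X$.
\end{assumption}

This is automatic for finite $\X$. In general it holds for almost every $x$ when $Y_x=g(x,U)$ with $g$ Borel and $U\indep X\mid V$, by Fubini's theorem. All processes that we use to attain bounds have this form, so they reproduce the distribution of $(Y,X)$. Identified sets are taken over processes satisfying Assumption \ref{as:cons}.

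Define the likelihood ratio $L_x(v):=\int k(v,x')\,d\nu_x(x')/k(v,x)$, and let $q_x$ be its quantile function under $P_x$. Set
\[
T_x(u):=\int_{1-u}^1q_x(\tau)\,d\tau,\qquad
\overline F_x(y):=T_x\big(F_{Y\mid X}(y\mid x)\big),\qquad
\underline F_x(y):=1-T_x\big(1-F_{Y\mid X}(y\mid x)\big).
\]

\begin{theorem}\label{thm:bounds}
Let Assumptions \ref{as:overlap} and \ref{as:cons} hold. Under either version of the noise model, $\underline F_x\le F_x\le\overline F_x$ for all $x$. For every Borel $\omega:\X\to[0,1]$, there is a process that satisfies the joint version, reproduces the data, and has
\[
F_x=\omega(x)\underline F_x+(1-\omega(x))\overline F_x\qquad\text{for all }x\in\X.
\]
\end{theorem}

Let $A\subseteq\X$ be Borel. Suppose a parameter weakly increases whenever the $F_x$ with $x\in A$ increase in first order stochastic dominance and the other $F_x$ decrease. Its sharp upper bound, under either version, is obtained by substituting $\underline F_x$ on $A$ and $\overline F_x$ elsewhere. The reverse substitution gives its sharp lower bound. This covers Examples \ref{ex:dose}--\ref{ex:welfare} whenever the relevant means exist.

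Theorem \ref{thm:bounds} uses one target population per treatment. With two treatments there is only one counterfactual group for each potential outcome, so this loses nothing. Our next result determines when the worst cases for all groups can be attained at once.

\begin{theorem}\label{thm:threshold}
Let $\X$ be finite. Let $C$ be a simplex whose vertices $e^1,\dots,e^m$ have positive entries, with $p$ in its relative interior. The following are equivalent.
\begin{enumerate}
\item For all observed outcome distributions, some process satisfies the joint version of $\Rel_C$, reproduces the data, and makes $F_{Y_x\mid X}(\cdot\mid x')$ equal to its upper bound for every pair $(x,x')$.
\item There are a number $\Lambda>1$ and sets $\emptyset=A_1\subsetneq\dots\subsetneq A_m\subsetneq\X$ such that, after renumbering the vertices, $e^j$ is proportional to $(e^1_x\Lambda^{\one(x\in A_j)})_{x\in\X}$.
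\end{enumerate}
\end{theorem}

The second statement describes bounded monotone selection. Treatments fall into ordered blocks. The ratio $e_x/e^1_x$ is constant within blocks, is monotone across them, and varies by a factor of at most $\Lambda$. With two treatments, every interval inside $(0,1)$ has this form.

\section{Analytical Bounds on Treatment Effect Parameters}\label{sec:analytic}

\subsection{Multivalued Treatments (Example \ref{ex:dose})}

Let $\X$ be finite and impose $e_x\ge\ell_x$ for all $x$, where $0<\ell_x<p_x$. This is a simplex. At each vertex, $e_x$ equals either $\ell_x$ or $u_x:=1-\sum_{x'\ne x}\ell_{x'}$. For $\nu_x=p$ the ratio $L_x$ therefore takes the two values $p_x/\ell_x$ and $p_x/u_x$, and
\[
T_x(u)=\min\left\{\frac{p_x}{\ell_x}\,u,\ 1-\frac{p_x}{u_x}(1-u)\right\}.
\]
These are MPR's cdf bounds with $(\underline c,\overline c)=(\ell_x,u_x)$. Theorem \ref{thm:bounds} shows that one confounder attains them for all treatments.

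\subsection{Continuous Treatments (Examples \ref{ex:dose} and \ref{ex:att})}

Let $\X$ be an open interval on which $F_X$ is continuous and strictly increasing. The normal score $\zeta(x):=\Phi^{-1}(F_X(x))$ makes the treatment standard normal. On this scale, Theorem \ref{thm:forms}.3 leaves a family with one parameter:
\begin{equation}\label{eq:gauss}
\zeta(X)=rV+s\varepsilon,\qquad s:=\sqrt{1-r^2},
\end{equation}
where $V$ and $\varepsilon$ are independent standard normal variables. We call this the \emph{Gaussian noise model}. It is unconfoundedness at $r=0$, weakens as $r$ grows, and imposes nothing at $r=1$. It places no functional form restriction on outcomes. We take $r\in(0,1)$, so that Assumption \ref{as:overlap} holds, and write $\gamma:=r/s$.

\begin{proposition}\label{prop:gauss}
In the Gaussian noise model, the target population $\nu_x=\delta_{x'}$ gives
\[
T_x(u)=\Phi\big(\Phi^{-1}(u)+\gamma\,|\zeta(x)-\zeta(x')|\big).
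\]
For $\nu_x=p$, the function $T_x$ is determined by
\[
T_x\big(\P(|s^2\zeta(x)+rsZ|>a)\big)=\P(|\zeta(x)+rZ|>a),\qquad a\ge0.
\]
\end{proposition}

\subsection{Marginal Effects (Example \ref{ex:slope})}

The bounds for the group at $x'$ shrink to a point as $x$ approaches $x'$. As a result, marginal effects have finite bounds that involve no smoothness constant. Let
\[
m(x):=\E[Y\mid X=x],\qquad S(x):=\int_0^1Q_{Y\mid X}(u\mid x)\,\Phi^{-1}(u)\,du.
\]

\begin{proposition}[Identified set for the marginal effect]\label{prop:slope}
Let Assumption \ref{as:cons} and either version of the Gaussian noise model hold. Suppose $m$ and $\zeta$ are differentiable at $x$, and $t\mapsto Q_{Y\mid X}(\cdot\mid t)$ maps into $L^2(0,1)$ and is continuous at $x$. Among processes for which $\beta(x)$ exists, its identified set is
\[
\big[\,m'(x)-\gamma\zeta'(x)S(x),\ \ m'(x)+\gamma\zeta'(x)S(x)\,\big].
\]
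One process attains the upper endpoint at all such $x$, and another attains the lower endpoint.
\end{proposition}

By the Cauchy--Schwarz inequality, $S(x)\le\operatorname{sd}(Y\mid X=x)$, with equality exactly when $Y$ given $X=x$ is normal or degenerate. If $(Y,X)$ is jointly normal, then $m'(x)$ is the regression slope and the half-width of the interval is
\[
\sqrt{\frac{r^2}{1-r^2}}\ \frac{\operatorname{sd}(Y\mid X)}{\operatorname{sd}(X)}.
\]
This is the omitted variable bias in Cinelli and Hazlett (2020) when the confounder has partial $R^2$ equal to $r^2$ with the treatment and equal to one with the outcome. Here it is the sharp bound without assuming that potential outcomes are linear or that effects are homogeneous.

\subsection{Copula-Dependent Parameters (Example \ref{ex:dte})}

Agreement says nothing about copulas, so here we impose the joint version. Fix $x\ne x'$ and $z\in\R$. For $\lambda>0$, define
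\[
M(\lambda):=\inf_{y\in\R}\big\{\P(Y>y\mid X=x)+\lambda\,\P(Y<y-z\mid X=x')\big\}.
\]

\begin{proposition}[Sharp bounds for the distribution of treatment effects]\label{prop:dte}
Let Assumptions \ref{as:overlap} and \ref{as:cons} and the joint version of the noise model hold. The supremum of the identified set for $\P(Y_x-Y_{x'}>z)$ is the supremum of $\int\xi\,d\rho$ over measurable $\xi$ with values in $[0,1]$ such that
\begin{equation}\label{eq:lp}
\int\xi(v)\min\{k(v,x),\lambda k(v,x')\}\,d\rho(v)\le M(\lambda)\qquad\text{for all }\lambda>0.
\end{equation}
The same holds for $\P(Y_x-Y_{x'}\ge z)$ if $Y<y-z$ is replaced by $Y\le y-z$ in the definition of $M$.
\end{proposition}

Taking complements and exchanging the two treatments gives both sharp bounds on $\P(Y_x-Y_{x'}\le z)$. For a simplex, the program has one variable per vertex. When $V$ is constant, the constraint at $\lambda=1$ implies the others, and we recover the bounds of Makarov (1982) used by Fan and Park (2010).

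\section{Conclusion}\label{sec:conclusion}

The marginal and joint versions of a relaxation agree exactly when it is a noise model. This result singles out $c$-dependence for binary treatments once shared components are allowed, and it determines the corresponding relaxations for other treatments. Two questions remain. First, agreement for a specified class of parameters is weaker than agreement for the whole family $(G_x)$, and we have not characterized it. Second, our results concern identification only. The bounds in Propositions \ref{prop:gauss} and \ref{prop:slope} depend only on conditional distribution functions of observables, which makes them a natural starting point for estimation and inference.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Blackwell, D. (1953): ``Equivalent comparisons of experiments,'' \emph{Annals of Mathematical Statistics}, 24, 265--272.
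\item Bluhm, A., A. Jen\v{c}ov\'a, and I. Nechita (2022): ``Incompatibility in general probabilistic theories, generalized spectrahedra, and tensor norms,'' \emph{Communications in Mathematical Physics}, 393, 1125--1198.
\item Bonvini, M., E. Kennedy, V. Ventura, and L. Wasserman (2022): ``Sensitivity analysis for marginal structural models,'' arXiv:2210.04681.
\item Cartier, P., J. M. G. Fell, and P.-A. Meyer (1964): ``Comparaison des mesures port\'ees par un ensemble convexe compact,'' \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 92, 435--445.
\item Chernozhukov, V., C. Cinelli, W. Newey, A. Sharma, and V. Syrgkanis (2022): ``Long story short: Omitted variable bias in causal machine learning,'' NBER Working Paper 30302.
\item Choquet, G. and P.-A. Meyer (1963): ``Existence et unicit\'e des repr\'esentations int\'egrales dans les convexes compacts quelconques,'' \emph{Annales de l'Institut Fourier}, 13, 139--154.
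\item Cinelli, C. and C. Hazlett (2020): ``Making sense of sensitivity: Extending omitted variable bias,'' \emph{Journal of the Royal Statistical Society, Series B}, 82, 39--67.
\item Cram\'er, H. (1936): ``\"Uber eine Eigenschaft der normalen Verteilungsfunktion,'' \emph{Mathematische Zeitschrift}, 41, 405--414.
\item D'Amour, A. (2019): ``On multi-cause causal inference with unobserved confounding: Counterexamples, impossibility, and alternatives,'' \emph{AISTATS}.
\item Dorn, J. and K. Guo (2023): ``Sharp sensitivity analysis for inverse propensity weighting via quantile balancing,'' \emph{Journal of the American Statistical Association}, 118, 2645--2657.
\item Dorn, J. and L. Yap (2026): ``Sensitivity analysis for linear estimators,'' arXiv:2309.06305.
\item Douglas, R. G. (1964): ``On extremal measures and subspace density,'' \emph{Michigan Mathematical Journal}, 11, 243--246.
\item Dvoretzky, A. and C. A. Rogers (1950): ``Absolute and unconditional convergence in normed linear spaces,'' \emph{Proceedings of the National Academy of Sciences}, 36, 192--197.
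\item Eckles, D., N. Ignatiadis, S. Wager, and H. Wu (2025): ``Noise-induced randomization in regression discontinuity designs,'' \emph{Biometrika}, 112.
\item Fan, Y. and S. S. Park (2010): ``Sharp bounds on the distribution of treatment effects and their statistical inference,'' \emph{Econometric Theory}, 26, 931--951.
\item Frauen, D., V. Melnychuk, and S. Feuerriegel (2023): ``Sharp bounds for generalized causal sensitivity analysis,'' arXiv:2305.16988.
\item Jesson, A., et al.\ (2022): ``Scalable sensitivity and uncertainty analyses for causal-effect estimates of continuous-valued interventions,'' \emph{Advances in Neural Information Processing Systems}, 35.
\item John, F. (1948): ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R. Courant}, Interscience, 187--204.
\item Kallenberg, O. (2005): \emph{Probabilistic Symmetries and Invariance Principles}, Springer.
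\item Makarov, G. (1982): ``Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed,'' \emph{Theory of Probability and Its Applications}, 26, 803--806.
\item Masten, M. A. and A. Poirier (2018): ``Identification of treatment effects under conditional partial independence,'' \emph{Econometrica}, 86, 317--351.
\item Masten, M. A., A. Poirier, and M. Ren (2025): ``A general approach to relaxing unconfoundedness,'' arXiv:2501.15400.
\item Olivas-Martinez, A. and E. Tchetgen Tchetgen (2026): ``Sharp instrumental variable bounds under the marginal sensitivity model,'' arXiv:2610.22513.
\item Phelps, R. R. (2001): \emph{Lectures on Choquet's Theorem}, Springer, second ed.
\item Pl\'avala, M. (2016): ``All measurements in a probabilistic theory are compatible if and only if the state space is a simplex,'' \emph{Physical Review A}, 94, 042108.
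\item Qi, Y. and X. Xiong (2026): ``The missing corner: When sharp causal bounds fail to compose,'' arXiv:2610.08197.
\item R\"uschendorf, L. (2009): ``On the distributional transform, Sklar's theorem, and the empirical copula process,'' \emph{Journal of Statistical Planning and Inference}, 139, 3921--3927.
\item Tan, Z. (2006): ``A distributional approach for causal inference using propensity scores,'' \emph{Journal of the American Statistical Association}, 101, 1619--1637.
\item Torgersen, E. N. (1977): ``Mixtures and products of dominated experiments,'' \emph{Annals of Statistics}, 5, 44--64.
\item Yadlowsky, S., H. Namkoong, S. Basu, J. Duchi, and L. Tian (2022): ``Bounds on the conditional and average treatment effect with unobserved confounding factors,'' \emph{Annals of Statistics}, 50, 2587--2615.
\item Zheng, J., A. D'Amour, and A. Franks (2021): ``Copula-based sensitivity analysis for multi-treatment causal inference with unobserved confounding,'' arXiv:2102.09412.
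\end{list}
\normalsize

\appendix

\section{Proofs for Section \ref{sec:relax}}

We use two standard facts about a compact, convex, metrizable subset of a locally convex space; see Phelps (2001). By Choquet's theorem, each point is the mean of a distribution on the extreme points. By the theorem of Cartier, Fell, and Meyer, $\pi\preceq\pi'$ if and only if $\pi'=\int D(e,\cdot)\,d\pi(e)$ for some \emph{dilation} $D$, meaning a Markov kernel such that $D(e,\cdot)$ has mean $e$.

\begin{proof}[Proof of Lemma \ref{lem:blackwell}]
If $U\indep X\mid V$, then $e_U=\E[e_V\mid U]$, and Jensen's inequality gives $\pi_U\preceq\pi_V$.

Conversely, let $D$ be a dilation from $\pi_U$ to $\pi_V$. Draw $U$, then $e$ from $D(e_U,\cdot)$, then $V$ from its conditional distribution given $e_V=e$, and finally $X$ from $e$. Since $e\sim\pi_V$, the variable $V$ has the right distribution and $e=e_V$ almost surely. Hence $(X,V)$ has the right distribution and $U\indep X\mid V$. Also $\P(X\in\cdot\mid U)=\E[e\mid U]=e_U$, so $(X,U)$ has the right distribution.
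\end{proof}

\section{Proofs for Section \ref{sec:general}}

Throughout the remaining proofs, $\eta_1,\eta_2,\eta_3$ are independent uniform variables on $(0,1)$, independent of $(X,V,B)$. Every $\pi\in\Pi$ equals $\pi_U$ for some real valued $U$. To see this, draw $e\sim\pi$ and then $X\sim e$, and let $U$ be the image of $e$ under a Borel injection of $\Delta$ into $\R$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Part 1:} Let $\Rel=\Noise(V)$, and let $(G_x)$ satisfy the marginal version. By Lemma \ref{lem:blackwell}, each $G_x$ extends to a distribution of $(X,V,Y_x)$ with $Y_x\indep X\mid V$. Draw one copy of $(X,V)$ and set $Y_x=Q_{Y_x\mid V}(\eta_1\mid V)$ for all $x$. This process generates $(G_x)$. It is a function of $(V,\eta_1)$, so it satisfies the joint version.

Conversely, suppose the versions agree, and take $\pi^1,\pi^2\in\Rel$. Partition $\X$ into two nonempty Borel sets. Choose a family that has one distribution $G_x$ with $\pi_{Y_x}=\pi^1$ on the first set, and one with $\pi_{Y_x}=\pi^2$ on the second. Take a process that generates it and satisfies the joint version, and pick $x,x'$ in different sets. Then $\pi_{(Y_x,Y_{x'})}$ belongs to $\Rel$, and by Lemma \ref{lem:blackwell} it dominates $\pi^1$ and $\pi^2$.

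By induction, the closed sets $\{\pi\in\Rel:\pi\succeq\pi'\}$, indexed by $\pi'\in\Rel$, have the finite intersection property. Since $\Rel$ is compact, it has a greatest element $\pi^*$. Draw $V\sim\pi^*$ and then $X\sim V$, so that $e_V=V$. We call this the \emph{canonical index}. Clearly $\Rel\subseteq\Noise(V)$. The reverse inclusion follows from Lemma \ref{lem:blackwell} and closure under post-processing.

\medskip
\textbf{Part 2:} Let $\Rel=\Noise(V)$ with a complete index, and let $(G_x)$ satisfy the marginal version with shared component $B$. Extend each $G_x$ to a distribution $\P_x$ with $(B,Y_x)\indep X\mid V$. For a Borel set $A$ and treatments $x,x'$, let
\[
h(V)=\P_x(B\in A\mid V)-\P_{x'}(B\in A\mid V).
\]
Then $\E[h(V)\mid X]=\P_x(B\in A\mid X)-\P_{x'}(B\in A\mid X)=0$, so $h(V)=0$ by completeness. Thus the distribution of $(X,V,B)$ does not depend on $x$. Draw it once and set $Y_x=Q_{Y_x\mid V,B}(\eta_1\mid V,B)$. This generates $(G_x)$. It satisfies the joint version because $(B,V,\eta_1)\indep X\mid V$.

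Conversely, suppose the versions agree with shared components. Taking $B$ constant, Part 1 gives $\pi^*$ and the canonical index $V$. Let $|h|\le1$ and $\E[h(V)\mid X]=0$. Define
\begin{equation}\label{eq:split}
d\pi^{\pm}=(1\pm h)\,d\pi^*.
\end{equation}
For Borel $A$ we have $\int e(A)h(e)\,d\pi^*(e)=\E[h(V)\one(X\in A)]=0$. Hence $\pi^+$ and $\pi^-$ belong to $\Pi$, and their average is $\pi^*$.

Let $B$ be a fair coin independent of $X$. On the first set of the partition, choose $G_x$ so that $e_{(B,Y_x)}$ has distribution $\pi^+$ given $B=0$ and $\pi^-$ given $B=1$. On the second set, exchange $\pi^+$ and $\pi^-$. In both cases $\pi_{(B,Y_x)}=\pi^*$, so the marginal version holds. Take a process that generates this family and satisfies the joint version. Let $U=(B,Y_x,Y_{x'})$, with $x,x'$ in different sets. For continuous convex $f$, apply Jensen's inequality conditional on each value of $B$ and then use $\pi_U\preceq\pi^*$:
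\[
\max\left\{\int f\,d\pi^+,\int f\,d\pi^-\right\}\le\E[f(e_U)]\le\int f\,d\pi^*=\frac12\int f\,d\pi^++\frac12\int f\,d\pi^-.
\]
Therefore $\int f\,d\pi^+=\int f\,d\pi^-$ for all such $f$. Thus $\pi^+=\pi^-$, and $h(V)=0$ almost surely.

\medskip
\textbf{Part 3:} Sufficiency follows from Part 1. Suppose the versions of $\Rel_C$ agree, and define $\pi^\pm$ as in \eqref{eq:split}. Both are concentrated on $C$, so both belong to $\Rel_C$, and hence $\pi^\pm\preceq\pi^*$. Since their average is $\pi^*$, they give the same integral to every continuous convex function. Again $h(V)=0$ almost surely.
\end{proof}

If a noise model has a complete index $V$, then its canonical index $e_V$ is a function of $V$ and is also complete. We use this below.

\begin{proof}[Proof of Theorem \ref{thm:forms}]
\textbf{Part 1:} Completeness of the canonical index means that $h\mapsto\int e\,h(e)\,d\pi^*(e)$ is injective from $L^\infty(\pi^*)$ to $\R^K$. This holds if and only if $\pi^*$ is supported on finitely many linearly independent points. For probability vectors, linear and affine independence coincide. So these points are the vertices of a simplex $C^*$.

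If $\pi\preceq\pi^*$, the dilation shows that $\pi(C^*)=1$. Conversely, suppose $\pi\in\Pi$ and $\pi(C^*)=1$. Dilate each point of $C^*$ to the vertices, using its barycentric coordinates. The result is a distribution on the vertices with mean $p$, and the only such distribution is $\pi^*$. Hence the noise model equals $\Rel_{C^*}$. For an arbitrary simplex $C$ containing $p$, every element of $\Rel_C$ is concentrated on the smallest face containing $p$. The same argument applied to that face shows that $\Rel_C$ is a complete noise model.

Now let $p$ be in the relative interior of $C$, and suppose the versions of $\Rel_C$ agree. By Theorem \ref{thm:main}.3, $\Rel_C=\Rel_{C^*}$. Each point of $C$ is an atom of a distribution on $C$ with mean $p$, so $C\subseteq C^*$. Also $\pi^*(C)=1$, so $C^*\subseteq C$.

For \eqref{eq:msm}, write $\ell_x=\psi(p_x)$ and $u_x=1-\psi(1-p_x)$, so that $\ell_x<p_x<u_x$. The function $\psi$ is strictly convex, $t\mapsto1-\psi(1-t)$ is strictly concave, and both vanish at zero. Since $K\ge3$,
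\[
\sum_{x'\ne x}\ell_{x'}<1-u_x<1-\ell_x<\sum_{x'\ne x}u_{x'}.
\]
So each of the $2K$ inequalities binds at a point where all the others are slack. Thus $C$ has $2K$ facets, while a simplex of dimension $K-1$ has $K$.

\medskip
\textbf{Part 2:} Let $\Rel$ be an invariant complete noise model. Relabeling preserves $\preceq$, by Lemma \ref{lem:blackwell}, so it fixes the greatest element $\pi^*$. The canonical index $V$ is therefore an exchangeable random measure on $[0,1]$. Such a measure has the representation
\[
V=\alpha p+\sum_{j\ge1}b_j\delta_{\tau_j},
\]
where $\alpha\ge0$ and $b_1\ge b_2\ge\dots\ge0$ are random, and the $\tau_j$ are i.i.d.\ uniform and independent of them (Kallenberg 2005, chapter 1). The coefficients $(\alpha,b)$ are functions of $V$. They are independent of $X$, because $\E[V\mid\alpha,b]=p$. By completeness they are constant.

Let $g$ equal $1$ on $[0,1/2]$ and $-1$ elsewhere. Consider the bounded function
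\[
h(V):=\left(\int g\,dV\right)^2-\sum_jb_j^2=\sum_{i\ne j}b_ib_j\,g(\tau_i)g(\tau_j).
\]
We can generate $X$ by selecting $\tau_j$ with probability $b_j$ and a new uniform draw with probability $\alpha$. Given this selection, each term of the last sum contains a mean zero factor that is independent of $X$ and of the other factor. Hence $\E[h(V)\mid X]=0$. Completeness gives $0=\E[h(V)^2]=2\sum_{i\ne j}b_i^2b_j^2$. So $V=\alpha p+(1-\alpha)\delta_\tau$ with $\tau$ uniform.

For $\alpha=1$ this is unconfoundedness. Let $\alpha<1$. If $\pi\preceq\pi_V$, then $e\ge\alpha p$ almost surely under $\pi$. Conversely, let $\pi\in\Pi$ be concentrated on such $e$, and write $e=\alpha p+(1-\alpha)\kappa_e$. The distributions $\kappa_e$ average to $p$, so drawing $\tau\sim\kappa_e$ dilates $\pi$ to $\pi_V$. Thus $\Noise(V)$ is the stated range restriction. It is complete, since $\E[h(\tau)\mid X]=\alpha\int h\,dp+(1-\alpha)h(X)$.

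The continuous MSM with $\Lambda>1$ is an invariant range restriction. It is not unconfoundedness and it allows no atoms, so it is not on this list. By Theorem \ref{thm:main}.3, its versions disagree.

\medskip
\textbf{Part 3:} Suppose the versions agree for every $p\in C$. We first show that each $p\in C$ is the mean of exactly one distribution on the extreme points of $C$. Apply Choquet's theorem to the closure of $C$ in $\Delta$. The resulting distribution is concentrated on measures carried by $\R^d$, because its mean is carried by $\R^d$. These measures lie in $C$ and are extreme in $C$. This proves existence. Next, any distribution on the extreme points with mean $p$ can be dilated to the greatest element of $\Rel_C$. A distribution on $C$ whose mean is extreme is a point mass, so this dilation is trivial. This proves uniqueness.

Let $\mu$ and $\mu'$ be extreme points. Their translates are also extreme, and
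\[
\int(\delta_v*\mu)\,d\mu'(v)=\mu*\mu'=\int(\delta_v*\mu')\,d\mu(v).
\]
This measure lies in $C$. By uniqueness, its two representations coincide, so $\mu'$ is a translate of $\mu$. Hence $C=\{\rho*\mu\}$. Distinct translates of $\mu$ are distinct measures, so uniqueness also shows that $\rho\mapsto\rho*\mu$ is injective.

Suppose the characteristic function $\hat\mu$ vanished on an open ball. It would also vanish on the reflected ball, and neither ball contains zero. Take a nonzero real integrable function $g$ whose Fourier transform is supported in these two balls. Then $\int g=0$ and $g*\mu=0$. The normalized positive and negative parts of $g$ contradict injectivity.

Conversely, let $C$ have the stated form. Since $\hat\mu\ne0$ on a dense set, $\rho\mapsto\rho*\mu$ is injective. It is continuous, so its inverse $e\mapsto\rho_e$ is Borel by the Lusin--Souslin theorem. Let $X=V+\varepsilon$, with $V\sim\rho_p$ and $\varepsilon\sim\mu$ independent. Then $\pi_V\in\Rel_C$. For any $\pi\in\Rel_C$, injectivity gives $\int\rho_e\,d\pi(e)=\rho_p$. Hence sending $e$ to $\delta_v*\mu$ with $v\sim\rho_e$ dilates $\pi$ to $\pi_V$. So $\Rel_C=\Noise(V)$, and Theorem \ref{thm:main}.1 applies.

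The last claim follows from the theorem of Cram\'er (1936): every convolution factor of a normal distribution is normal or degenerate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
We first select points as in Dvoretzky and Rogers (1950). By the theorem of John (1948), the span of $D$ has an inner product whose unit ball contains $D$, and there are unit vectors $w_j\in D$ and weights $c_j>0$ with $\sum_jc_jw_jw_j^\top=I$. Taking traces gives $\sum_jc_j=m$. Given $b_1,\dots,b_{i-1}$, let $H$ be the projection onto their orthogonal complement. Since $\sum_jc_j\|Hw_j\|^2=m-i+1$, some $w_j$ has $\|Hw_j\|^2\ge(m-i+1)/m$. Call it $b_i$, and set $a_i=Hb_i/\|Hb_i\|$. The $a_i$ are orthonormal, and
\[
\sum_{i=1}^m\langle a_i,b_i\rangle\ge\sum_{i=1}^m\sqrt{i/m}\ge\frac{2m}{3}.
\]

There are more than $m$ treatments. For $i\le m$, let $Y_i=\pm1$ with equal probability and let $e_{Y_i}=p+Y_ib_i$. Let the other potential outcomes be constant. The marginal version holds. Take a process that generates this family and has $e_U-p\in tD$, where $U$ is the vector of potential outcomes. Iterated expectations give $\E[Y_i(e_U-p)]=b_i$. Therefore
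\[
\frac{2m}{3}\le\E\sum_{i=1}^m|\langle a_i,e_U-p\rangle|\le\sqrt m\,\E\|e_U-p\|\le t\sqrt m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}]
Fix $(x,y)$. Let $u=F_{Y\mid X}(y\mid x)$ and $\phi(v)=\P(Y_x\le y\mid V=v)$. By \eqref{eq:version} and Assumption \ref{as:cons},
\[
\int\phi\,dP_x=u,\qquad F_x(y)=\int\phi L_x\,dP_x.
\]
By the Neyman--Pearson lemma, the second integral lies between $\int_0^uq_x$ and $\int_{1-u}^1q_x$. Since $\int_0^1q_x=1$, these are $\underline F_x(y)$ and $\overline F_x(y)$.

For sharpness, draw one copy of $(X,V)$ and define the randomized rank
\[
R_x:=P_x\{v:L_x(v)<L_x(V)\}+\eta_1P_x\{v:L_x(v)=L_x(V)\}.
\]
When $V\sim P_x$, this variable is uniform and $L_x(V)=q_x(R_x)$ almost surely (R\"uschendorf 2009). Since $k>0$, the event $R_x\in\{0,1\}$ is also null when $V\sim\rho$, and we set $Y_x=0$ there. Otherwise, set
\[
Y_x=\begin{cases}Q_{Y\mid X}(R_x\mid x)&\text{if }\eta_2\le\omega(x),\\ Q_{Y\mid X}(1-R_x\mid x)&\text{if }\eta_2>\omega(x).\end{cases}
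\]
This is a Borel function of $(x,V,\eta_1,\eta_2)$, so the joint version holds. Uniformity of $R_x$ under $P_x$ gives Assumption \ref{as:cons}. Finally,
\[
F_x(y)=\omega(x)\int_0^uq_x(\tau)\,d\tau+(1-\omega(x))\int_{1-u}^1q_x(\tau)\,d\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
The index $V$ ranges over the vertices, each with positive probability, and $k(j,x)=e^j_x/p_x$. We show that both statements are equivalent to:
\begin{equation}\label{eq:two}
\text{for all }i,j,\text{ the ratio }e^i_x/e^j_x\text{ takes at most two values as }x\text{ varies.}
\end{equation}

\textbf{Statement 1.} Suppose the ratio at $x'$ is strictly above its value at $x$, and the ratio at $x''$ is strictly below it. Then $L_x(i)>L_x(j)$ for the target $\delta_{x'}$, and $L_x(i)<L_x(j)$ for the target $\delta_{x''}$. Let $F_{Y\mid X}(\cdot\mid x)$ be continuous, and write $\phi_y(v)=\P(Y_x\le y\mid V=v)$. By the necessity part of the Neyman--Pearson lemma, attaining the first upper bound requires $\phi_y(i)=1$ or $\phi_y(j)=0$. Attaining the second requires $\phi_y(j)=1$ or $\phi_y(i)=0$. Together they force $\phi_y(i)\in\{0,1\}$ for all $y$. But $y\mapsto\phi_y(i)$ is a continuous cdf, because it has positive weight in the mixture $F_{Y\mid X}(\cdot\mid x)$. This is a contradiction.

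Conversely, suppose \eqref{eq:two} holds. Then every $x$ maximizes or minimizes each ratio. So, for fixed $x$, the vectors $(k(j,x')/k(j,x))_{x'\in\X}$ are totally ordered coordinatewise as $j$ varies. Each coordinate is thus a nondecreasing function of their average under $p$. The rank $R_x$ constructed for $\nu_x=p$ therefore satisfies $L_x(V)=q_x(R_x)$ for every target $\delta_{x'}$ as well. The process in the proof of Theorem \ref{thm:bounds}, with $\omega=0$, attains all the upper bounds.

\medskip
\textbf{Statement 2.} This statement clearly implies \eqref{eq:two}. Conversely, \eqref{eq:two} lets us write, for $j\ge2$,
\[
\log(e^j_x/e^1_x)=a_j\one(x\in A_j)+c_j,
\]
where $a_j>0$ and $A_j$ is a nonempty proper subset of $\X$. Take distinct $i,j\ge2$. If $A_i$ equaled $A_j$ or its complement, then $e^1,e^i,e^j$ would lie in a two-dimensional linear space. This contradicts their independence.

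The function $a_i\one_{A_i}-a_j\one_{A_j}$ takes at most two values, by \eqref{eq:two}. It equals $a_i$ on $A_i\setminus A_j$, $-a_j$ on $A_j\setminus A_i$, $a_i-a_j$ on the intersection, and $0$ outside the union. The last two values lie strictly between the first two. If both set differences were nonempty, the other two sets would be empty, and $A_i$ would be the complement of $A_j$. So the sets are strictly nested, say $A_j\subsetneq A_i$. The values $a_i$, $a_i-a_j$, and $0$ then all occur, which forces $a_i=a_j$. Thus the sets form a chain and $\log\Lambda:=a_j$ does not depend on $j$.
\end{proof}

\section{Proofs for Section \ref{sec:analytic}}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
By \eqref{eq:gauss}, $P_x=N(r\zeta(x),s^2)$. When $L_x(V)$ has no atoms, $T_x$ maps the $P_x$-probability of an upper level set of $L_x$ to the probability of that set in the target population.

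For $\nu_x=\delta_{x'}$ with $x'\ne x$, these sets are half-lines. The means of $P_x$ and $P_{x'}$ differ by $\gamma|\zeta(x)-\zeta(x')|$ standard deviations, which gives the first formula. For $x'=x$ we have $L_x=1$ and $T_x(u)=u$.

For $\nu_x=p$, the ratio $L_x(v)=1/k(v,x)$ is strictly increasing in $|\zeta(x)-rv|$. The variable $\zeta(x)-rV$ has distribution $N(s^2\zeta(x),r^2s^2)$ under $P_x$ and $N(\zeta(x),r^2)$ under $\rho$. This gives the second formula.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slope}]
Define
\[
H(t,a):=\E\big[Q_{Y\mid X}(\Phi(Z+a)\mid t)\big]=\E\big[Q_{Y\mid X}(\Phi(Z)\mid t)\exp(aZ-a^2/2)\big].
\]
As $a\to0$, $(\exp(aZ-a^2/2)-1)/a\to Z$ in $L^2$. Together with the assumed $L^2$ continuity, this gives
\begin{equation}\label{eq:expand}
H(t,a)=m(t)+a\big(S(x)+o(1)\big)\qquad\text{as }(t,a)\to(x,0).
\end{equation}
Let $a_t=\gamma(\zeta(t)-\zeta(x))$. By Theorem \ref{thm:bounds} and Proposition \ref{prop:gauss},
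\[
H(t,-|a_t|)\le\E[Y_t\mid X=x]\le H(t,|a_t|).
\]
Also $\E[Y_x\mid X=x]=m(x)$. Taking difference quotients and using \eqref{eq:expand} yields $|\beta(x)-m'(x)|\le\gamma\zeta'(x)S(x)$.

For sharpness, take $\theta\in[-1,1]$ and set
\[
Y_t=Q_{Y\mid X}\left(\Phi\left(\theta\,\frac{r\zeta(t)-V}{s}+\sqrt{1-\theta^2}\,\Phi^{-1}(\eta_1)\right)\;\middle|\;t\right).
\]
The joint version holds. Given $X=x$, the argument of $\Phi$ has distribution $N(\theta a_t,1)$. Setting $t=x$ verifies Assumption \ref{as:cons}. Moreover, $\E[Y_t\mid X=x]=H(t,\theta a_t)$. By \eqref{eq:expand}, $\beta(x)=m'(x)+\theta\gamma\zeta'(x)S(x)$. The process does not depend on $x$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dte}]
Write $a=k(V,x)$ and $b=k(V,x')$. Let $F(y)=F_{Y\mid X}(y\mid x)$ and $G(y)=F_{Y\mid X}(y-z\mid x')$. Then $M(\lambda)=\inf_y\{1-F(y)+\lambda G(y-)\}$.

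\medskip
\textbf{Validity:} By Lemma \ref{lem:blackwell}, we may take $(Y_x,Y_{x'})\indep X\mid V$. For every $y$,
\[
\xi(V):=\P(Y_x>Y_{x'}+z\mid V)\le\P(Y_x>y\mid V)+\P(Y_{x'}+z<y\mid V).
\]
Multiply by $\min\{a,\lambda b\}$. Bound this factor by $a$ in the first term and by $\lambda b$ in the second. Taking expectations gives \eqref{eq:lp}.

\medskip
\textbf{Sharpness:} Let $\xi$ satisfy \eqref{eq:lp}. We may assume $\int\xi\,d\rho>0$, since the identified set is nonempty by Theorem \ref{thm:bounds}. Fix $\theta\in(0,1)$ and let $A=\{\eta_1\le\theta\xi(V)\}$. Since $a,b>0$,
\begin{equation}\label{eq:strict}
\E[\one_A\min\{a,\lambda b\}]<M(\lambda)\qquad\text{for all }\lambda>0.
\end{equation}
Use $\eta_2$ to form a uniform randomized rank $R$ such that $a/b=\lambda(R)$ almost surely, for a nonincreasing positive function $\lambda(\cdot)$. Define the continuous functions
\[
w(\tau)=\E[a\one_A\one(R>\tau)],\qquad u(\tau)=\E[b\one_A\one(R\le\tau)].
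\]
On $A$, set
\[
Y_x=F^{-1}(1-w(R)),\qquad Y_{x'}+z=G^{-1}(u(R)).
\]
Off $A$, set
\[
Y_x=F^{-1}\big((1-w(0))\eta_3\big),\qquad Y_{x'}+z=G^{-1}\big(u(1)+(1-u(1))\eta_3\big).
\]
For all other treatments, set $Y_t=Q_{Y\mid X}(\eta_3\mid t)$.

Under the measure $a\,d\P$, the argument of $F^{-1}$ is distributed as Lebesgue measure on $(1-w(0),1)$ on the event $A$. It is distributed as Lebesgue measure on $(0,1-w(0))$ off that event. So it is uniform. In the same way, the argument of $G^{-1}$ is uniform under $b\,d\P$. Thus Assumption \ref{as:cons} holds. The joint version holds because the process is a function of $(V,\eta_1,\eta_2,\eta_3)$.

By the definition of $R$ and \eqref{eq:strict}, for each $\tau\in(0,1)$,
\begin{equation}\label{eq:support}
w(\tau)+\lambda(\tau)u(\tau)=\E[\one_A\min\{a,\lambda(\tau)b\}]<M(\lambda(\tau)).
\end{equation}
Almost surely on $A$, both $w(R)$ and $u(R)$ lie in $(0,1)$. At such a value $R=\tau$, suppose that $y:=F^{-1}(1-w(\tau))\le G^{-1}(u(\tau))$. Then $1-F(y)\le w(\tau)$ and $G(y-)\le u(\tau)$, which contradicts \eqref{eq:support}. Hence $Y_x>Y_{x'}+z$ almost surely on $A$, and
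\[
\P(Y_x-Y_{x'}>z)\ge\theta\int\xi\,d\rho.
\]
Letting $\theta\to1$ proves the first claim.

For the second claim, replace $G(y-)$ by $G(y)$. Validity follows because $Y_x\ge Y_{x'}+z$ implies $Y_x>y$ or $Y_{x'}+z\le y$. Sharpness follows from the same construction, because $y<G^{-1}(u(\tau))$ implies $G(y)<u(\tau)$.
\end{proof}

\end{document}
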